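# The Cost of Certifying an Optimal Solution to the Wahba Problem with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The *robust Wahba problem* asks for the rotation that minimizes a *Truncated Least Squares* (TLS) cost over $N$ vector correspondences. The QUASAR relaxation of Yang and Carlone certifies such a rotation when it is tight. We study what a guarantee costs on *every* instance. For unit vectors, equal weights and a fixed inlier threshold, the answer is governed by
$$\mathcal T(N,\Delta)=\min\{N^3,\ (N/\Delta)^{3/2}\},$$
where $\Delta\in[0,1]$ is the permitted additive gap. First, we give a deterministic algorithm that reaches this gap in time $\tilde O(\mathcal T)$, at any noise level and outlier rate. Second, we prove unconditionally that branch-and-bound needs $N^{-\varepsilon}\mathcal T$ cells in the worst case, for every $\varepsilon>0$. The cells may have any path-connected shape, and each may be bounded by QUASAR or by its strengthening to any fixed degree in the rotation. Third, we show that any algorithm with a smaller exponent would decide satisfiability of CNF formulas with $n$ variables and polynomially many clauses of unbounded width in time $2^{(1-\Omega(1))n}$. Both hardness results hold with noiseless inliers and a vanishing fraction of adversarial outliers.

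## 1. Introduction

Given pairs $a_i,b_i\in\mathbb R^3$, the Wahba problem seeks a rotation $R$ with $b_i\approx Ra_i$. Its least squares version is a $4\times4$ eigenvalue problem [1]. To cope with wrong correspondences, Yang and Carlone [2] minimize
$$f(R)=\sum_{i=1}^N\min\Big(\frac{\|b_i-Ra_i\|^2}{\sigma_i^2},\ \bar c^2\Big),\qquad f^\star=\min_{R\in SO(3)}f(R).\tag{1}$$
They ask for a method that is global, tolerates large noise and extreme outlier rates, runs in polynomial time, and certifies its answer. Their semidefinite relaxation, QUASAR, achieves this in most of their experiments. However, it can be loose, and they report hundreds of seconds for $N=100$.

This raises two questions. How fast can a method be if it must *always* deliver a guarantee? And can strong relaxations, combined with branching where they are loose, avoid an exhaustive search of $SO(3)$?

We study both questions for *bearing instances*. These have unit vectors, $\sigma_i=1$, and $\bar c=2\sin(\gamma/2)$ for a fixed angle $\gamma\in(0,\pi)$. Up to scaling the cost, this is the setting of the image stitching experiments in [2]. A rotation is *$\Delta$-optimal* if $f(R)\le f^\star+\Delta$. Constants for bearing instances may depend on $\gamma$, and $\tilde O$ hides logarithmic factors.

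**Contribution.** Section 4 shows that few measurements can lie near the inlier threshold at a TLS optimum. This leads to an algorithm for all instances of (1). On bearing instances it finds a $\Delta$-optimal rotation in time $\tilde O(\mathcal T(N,\Delta))$ for $0\le\Delta\le1$. A gap below the cost of a single outlier thus takes time $\tilde O(N^{3/2})$, and the exact optimum takes $\tilde O(N^3)$.

Section 5 contains the main construction. It places $o(N)$ outliers so that they cancel the curvature of the inliers on a ball of radius $N^{-\varepsilon}$, leaving a cost that is constant up to $O(1/N)$. Prescribed patterns can then be written on this flat region.

Section 6 derives the lower bounds. The worst-case number of cells in a branch-and-bound certificate built on QUASAR-type relaxations lies between $N^{-\varepsilon}\mathcal T$ and $O(\mathcal T)$. For unrestricted algorithms we prove a reduction from satisfiability, which is not an unconditional bound.

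## 2. Related Work

### 2.1. Algorithms with guarantees

**Relaxations.** QUASAR was used for registration in [3] and extended to a general sparse moment relaxation in [4]. Holmes *et al.* [5] give a fast certifier for tight instances. Peng *et al.* [6] analyze tightness of the relaxation without redundant constraints, and Carlone [7] bounds the estimation error of moment relaxations. These guarantees require conditions on the data.

**Enumeration.** TLS problems with $d$ parameters can be solved in time $O(N^{d+1})$ [8, 9], which is $O(N^4)$ here. General tools for arrangements [10] suggest the exponent 3, and we claim no novelty for that exponent alone as an upper bound.

**Branch-and-bound.** Hartley and Kahl [11] introduced branch-and-bound on rotations. For registration, Dym and Kovalsky [12] exploit the quadratic behavior of the cost at a minimizer. Applied to (1), their idea gives $O((N/\Delta)^{3/2})$ evaluations, each taking time $O(N)$. Our algorithm removes this factor $N$ when $\Delta\le1$. Its rounding and merging of surfaces along an octree is adapted from approximate range and incidence counting [13, 14].

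### 2.2. Lower bounds

Robust fitting is hard when the dimension grows [15, 16], but this gives no exponent for $SO(3)$. In fixed dimension, Munteanu *et al.* [17] obtain tight bounds for halfspace discrepancy under the affine degeneracy conjecture; see also [18] on the hardness of geometric problems. The reductions in [17] use an objective that jumps when a point crosses a boundary. The TLS cost is continuous, and handling this is the purpose of Section 5.

Chinese remaindering was used in geometric reductions by Williams [19] and Chen [20]. We also use Schuler's width reduction [21]. The Strong Exponential Time Hypothesis, which concerns bounded clause width, was reported refuted in October 2026 (see [22]). Our reduction therefore starts from clauses of unbounded width.

## 3. Problem Formulation: Scores and Slacks

Write $y_+=\max(y,0)$ and $p_i(R)=\bar c^2-\|b_i-Ra_i\|^2/\sigma_i^2$. Then $f=N\bar c^2-S$, where
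$$S(R)=\sum_i p_i(R)_+$$
is the *score*. Its maximum is denoted $S^\star$. If $q$ is a unit quaternion for $R$, then $p_i(R)=q^{\mathsf T}A_iq$ for an explicit symmetric $4\times4$ matrix $A_i$ [1, 2].

Put $w_i=2\|a_i\|\|b_i\|/\sigma_i^2$ and $W=\sum_iw_i$. Call measurement $i$ *trivial* if $p_i\ge0$ everywhere or $p_i\le0$ everywhere. Otherwise there is $\gamma_i\in(0,\pi)$ such that
$$p_i(R)=w_i(\cos\alpha_i(R)-\cos\gamma_i),\qquad \alpha_i(R)=\angle(Ra_i,b_i).$$
The *slack* of a nontrivial measurement is $d_i(R)=\gamma_i-\alpha_i(R)$. It has the sign of $p_i$ and is 1-Lipschitz for the rotation angle metric. By the mean value theorem,
$$|d_i(R)|\le h\ \Longrightarrow\ |p_i(R)|\le w_ih\big(\min(\sin\gamma_i,\sin\alpha_i(R))+h\big).\tag{2}$$
Expressions involving $d_i$ or $\gamma_i$ range over nontrivial measurements only. A bearing instance has $w_i=2$ and $\gamma_i=\gamma$.

Finally, $\operatorname{Exp}(x)$ is the rotation by the angle $|x|$ about $x\in\mathbb R^3$, and $e_1,e_2,e_3$ is the standard basis.

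## 4. A Solver with a Guarantee on Every Instance

A measurement near its threshold puts a convex crease in $S$. Many creases close to $R$ force a much better rotation nearby.

**Lemma 1 (Margin).** *For every instance of (1), every rotation $R$ and every $h>0$,*
$$h\sum_{i:\,|d_i(R)|\le h}w_i(\sin\gamma_i+h)\ \le\ 76Wh^2+f(R)-f^\star .$$

By (2), labeling the measurements with angular tolerance $h$ at an optimum costs only $O(Wh^2)$. We compute such labels for all cells of a grid at once. Here arithmetic, rounding, elementary functions and $4\times4$ eigenproblems have unit cost.

**Proposition 2 (Simultaneous labeling).** *Let $0<h\le1/2$. In time $O(N/h+h^{-3}\log^4(1/h))$ one can cover $SO(3)$ by $O(h^{-3})$ cells $B$ and compute matrices $A_B=\sum_{i\in I_B}A_i$. The sets $I_B$ label the trivial measurements correctly, and throughout $B$ they satisfy*
$$i\in I_B\Rightarrow d_i\ge-h,\qquad i\notin I_B\Rightarrow d_i\le h .$$

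The solver finds the largest eigenvalue among all the $A_B$ and returns the rotation $\hat R$ of a corresponding eigenvector.

**Theorem 3 (Guaranteed solver).** *For every instance of (1), the solver runs in the time of Proposition 2 and satisfies*
$$f(\hat R)-76Wh^2\le f^\star .$$
*If $76Wh<\min_iw_i\sin\gamma_i$, then $\hat R$ is a global minimizer. In particular, for bearing instances and $0\le\Delta\le1$, a $\Delta$-optimal rotation can be found deterministically in time $\tilde O(\mathcal T(N,\Delta))$.*

All proofs are in the Supplementary Material.

## 5. Flattening and Programming the TLS Cost

From now on all instances are bearing instances, and $\bar S=S/(2\sin\gamma)$.

**Pencils.** A *pencil* $P=(a,v)$ is a pair of orthogonal unit vectors. Its *measurement at position $s$* is $(a,\operatorname{Exp}((\gamma+s)v)a)$. At the rotation $\operatorname{Exp}(x)$ this measurement contributes $g_P(s,x)_+$ to $\bar S$, where
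$$g_P(s,x)=\frac{\langle\operatorname{Exp}((\gamma+s)v)a,\ \operatorname{Exp}(x)a\rangle-\cos\gamma}{\sin\gamma}.$$
At $(s,x)=(0,0)$ we have $g_P=0$, $\partial_sg_P=-1$ and $\nabla_xg_P=v$. The implicit function theorem gives a smooth function $\varphi_P$ such that, near the origin,
$$g_P(s,x)=(\varphi_P(x)-s)\big(1+O(|s|+|x|)\big),\qquad \varphi_P(x)=\langle v,x\rangle+O(|x|^2).\tag{3}$$
By compactness, the neighborhood and all derivative bounds are uniform in $P$. We may assume $|\varphi_P(x)|\le2|x|$.

Inliers make $\bar S$ concave near the true rotation, while closely spaced measurements of a pencil add a nearly smooth convex function. We choose the spacings so that these effects cancel to high order. Further pencils, with modulated spacing, then add prescribed functions of $\varphi_P$.

**Proposition 4 (Programmable cost).** *Fix an integer $r\ge1$. Let $1/\delta$ be a sufficiently large integer, and put $L=\delta^{-r}$ and $U=L/\delta^2$. Take $0\le K\le\delta^{-1/4}$ pencils $P_k$ and piecewise cubic $C^1$ functions $\chi_k:\mathbb R\to[0,1]$, supported in $(-\delta L,\delta L)$, with $|\chi_k''|\le1/(2\delta)$. Set*
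$$\Psi(x)=\sum_{k=1}^K\chi_k\big(L\varphi_{P_k}(x)\big).$$
*There is an instance with $U$ copies of each noiseless inlier $(e_j,e_j)$ and $O(\delta U)$ outliers, and there are numbers $S_0$ and $E=O(1/U+K\sqrt\delta/L)$, such that:*

1. *$|\bar S(\operatorname{Exp}x)-S_0-\Psi(x)/L|\le E$ for $|x|\le\delta/4$;*
2. *$\bar S(\operatorname{Exp}x)\le S_0+\Psi(x)/L+E$ for $|x|\le\sqrt\delta$;*
3. *$\bar S(\operatorname{Exp}x)\le\bar S(I)$ for $\sqrt\delta\le|x|\le\pi$.*

*The constants depend only on $r$ and $\gamma$.*

Here $N=(3+O(\delta))U$, so $\delta=\Theta(N^{-1/(r+2)})$ and the outlier rate tends to zero.

**Corollary 5 (Local minima).** *For every $\varepsilon>0$ there are arbitrarily large bearing instances, with noiseless inliers and $o(N)$ outliers, for which a sublevel set of $f$ has at least $N^{3-\varepsilon}$ connected components that contain local minimizers.*

## 6. Lower Bounds for Certification

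### 6.1. Branch-and-bound with relaxations

Binary cloning [2] writes $S(R)$ as the maximum of $\sum_i\frac{1+\theta_i}2p_i(R)$ over labels $\theta\in\{\pm1\}^N$. QUASAR enforces $\theta_i^2=1$ only against quadratic functions of $q$. We allow any finite-dimensional space of test functions.

Let $\mathcal C\subseteq SO(3)$, and let $V$ be a linear space of functions on $\mathcal C$ that contains the constants. Define
$$f_{\mathcal C,V}=N\bar c^2-\sup\ \mathbb E\sum_i\tfrac{1+\theta_i}2\,p_i(R).\tag{4}$$
The supremum is over finitely supported distributions of $(R,\theta)\in\mathcal C\times\mathbb R^N$ such that:

- $\mathbb E[(\theta_i^2-1)\,u(R)]=0$ for all $i$ and all $u\in V$;
- $\theta_i=1$ if $p_i>0$ throughout $\mathcal C$, and $\theta_i=-1$ if $p_i<0$ throughout $\mathcal C$.

Point masses show that $f_{\mathcal C,V}\le\inf_{\mathcal C}f$.

Suppose that $V$ is spanned by the ten distinct entries of $qq^{\mathsf T}$. For any admissible distribution, the matrix
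$$Z=\mathbb E\big[(1,\theta)(1,\theta)^{\mathsf T}\otimes qq^{\mathsf T}\big]$$
is positive semidefinite, has equal diagonal blocks of trace one, and has symmetric off-diagonal blocks. It is therefore feasible for QUASAR, with the same objective value. So (4) is at least as strong as QUASAR.

This remains true if QUASAR is given the fixed labels and any constraints valid on all of $\mathcal C\times\mathbb R^N$, such as localizing matrices for the cell. Larger polynomial spaces $V$ cover the sparse relaxation of [4] and its versions of any fixed degree in $R$.

A *$\Delta$-certificate of dimension $m$* is a cover of $SO(3)$ by path-connected cells $\mathcal C$, each with a space $V$ of dimension at most $m$ for which $f_{\mathcal C,V}\ge f^\star-\Delta$. The cells and the spaces may depend on the data in any way.

**Theorem 6 (Size of certificates).**

1. *For $0\le\Delta\le N$, every bearing instance has a $\Delta$-certificate of dimension 1 with $O(\mathcal T(N,\Delta))$ cells.*
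2. *For every $\varepsilon\in(0,1)$ there are arbitrarily large bearing instances, with noiseless inliers and $o(N)$ outliers, with the following property. For all $0\le\Delta\le N$, every $\Delta$-certificate of dimension at most $N^{\varepsilon/15}$ has at least $N^{-\varepsilon}\mathcal T(N,\Delta)$ cells.*

The first part uses cells of equal size. In the worst case, therefore, neither adaptive branching nor QUASAR improves the exponent.

### 6.2. Arbitrary algorithms

Here $\bar c^2$ is a fixed rational number, algorithms run on a word RAM, and coordinates are supplied to $O(\log N)$ bits.

**Theorem 7 (Reduction from satisfiability).** *Fix $\beta\in[0,1]$ and $\varepsilon>0$. Suppose an algorithm finds an $N^{-\beta}$-optimal rotation in time $O(N^{3(1+\beta)/2-\varepsilon})$, even if only on bearing instances with noiseless inliers and $o(N)$ outliers. Then there is $\varepsilon'>0$ such that, for every $c$, satisfiability of CNF formulas with $n$ variables and at most $n^c$ clauses of any width is decidable in time $O(2^{(1-\varepsilon')n})$.*

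*Suppose instead that each such instance has a rotation and a proof of its $N^{-\beta}$-optimality, in any format, that a sound deterministic verifier accepts within the same time bound. Then unsatisfiability of these formulas has proofs checkable in time $O(2^{(1-\varepsilon')n})$.*

We know of no such algorithm or proof system for satisfiability. The exponent $3(1+\beta)/2$ is that of Theorem 3, and the case $\beta=1$ covers exact solvers.

**Remark 8 (Scope).** Theorem 6 does not cover the dense Lasserre hierarchy or additional data-dependent constraints on undecided labels. Theorem 7 applies to those as well. In the hard instances the optimal rotations are close to the truth, so the results concern optimization and certification rather than estimation error.

## 7. Conclusions

For bearing instances of the robust Wahba problem, a gap $\Delta\le1$ can always be guaranteed in time $\tilde O(\min\{N^3,(N/\Delta)^{3/2}\})$. These exponents are optimal for branch-and-bound with QUASAR-type relaxations, and improving them by other means would speed up satisfiability. A vanishing fraction of outliers already causes this cost. Within the class of Theorem 6, a polynomially faster certifier must therefore use assumptions on where the outliers lie, since low noise and a low outlier rate do not suffice. Optimal running times for $\Delta\gg1$, and as a function of the threshold, remain open.

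---

# Supplementary Material

## A. Proof of Lemma 1

Let $G_i$ be the gradient of $x\mapsto p_i(R\operatorname{Exp}x)$ at $0$. For nontrivial $i$ we have $|G_i|=w_i\sin\alpha_i(R)$. Taylor's theorem gives, for all $i$,
$$p_i(R\operatorname{Exp}(\pm x))\ge p_i(R)\pm\langle G_i,x\rangle-w_i|x|^2/2 .$$
Take positive parts and sum over $i$ and both signs. The identity $(p+y)_++(p-y)_+-2p_+=(|y|-|p|)_+$ yields
$$\sum_i\big(|\langle G_i,x\rangle|-|p_i(R)|\big)_+\le W|x|^2+2(S^\star-S(R)).$$

Add these inequalities for $x=7\sqrt3\,h\,e_j$, $j=1,2,3$. For each $i$, one of the three choices has $|\langle G_i,x\rangle|\ge7h|G_i|$. If $|d_i(R)|\le h$, then $|p_i(R)|\le h|G_i|+w_ih^2$ by (2). Hence
$$6h\sum_{|d_i(R)|\le h}|G_i|\le442\,Wh^2+6(S^\star-S(R)).$$
The same indices satisfy $w_i(\sin\gamma_i+h)\le|G_i|+2w_ih$. Since $442/6+2<76$, the lemma follows. ∎

## B. Proofs of Proposition 2 and Theorem 3

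**Charts.** Every rotation has a quaternion proportional to a vector with one coordinate equal to 1 and the other three forming a point $x\in[-1,1]^3$. This gives four smooth bi-Lipschitz charts.

On each chart build a complete octree of depth $H=O(\log(1/h))$. Its leaves have side $s_0\in[c_0h/2,c_0h]$, for a small constant $c_0$. Every cube holds a matrix, initially zero. For a leaf $B$, we take $A_B$ to be the sum of these matrices along the path from the root.

Let $t_i=\min(\gamma_i,\pi-\gamma_i)$. Trivial measurements and those with $t_i\le h$ are settled at the root. Indeed, $\gamma_i\le h$ gives $d_i\le h$ everywhere, and $\pi-\gamma_i\le h$ gives $d_i\ge-h$ everywhere.

**Phase 1: descend until the boundary is nearly planar.** Choose $C_1$ such that $|d_i(x)-d_i(x_B)|\le C_1s$ on every cube $B$ of side $s$ and center $x_B$. Process each remaining measurement from the root as follows.

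- If $d_i(x_B)>C_1s$, add $A_i$ to the matrix of $B$ and stop.
- If $d_i(x_B)<-C_1s$, stop.
- Otherwise, if $s\le c_1\sqrt{t_ih}$, store a *record* $(\ell_i,A_i)$ at $B$ and stop. Here $\ell_i$ is the affine Taylor polynomial of $d_i$ at $x_B$, divided by the norm of its gradient.
- Otherwise, visit the eight children.

Take $c_1$ small. In the third case $|d_i|\le2C_1s\le t_i/2$ on $B$, so $\sin\alpha_i=\Omega(t_i)$ there. The gradient norm of $d_i$ is then between two absolute positive constants, and its Hessian is $O(1/t_i)$. The Taylor error is $O(s^2/t_i)\le h/2$. If $c_0\le c_1$, the descent ends at or above the leaves.

The set $\{|d_i|\le2C_1s\}$ has Haar measure $O(s(t_i+s))$, because it confines the direction of $Ra_i$ to a spherical band. It therefore contains $O(t_i/s^2+1/s)$ cubes of side $s$. Summing over dyadic $s=\Omega(\sqrt{t_ih})$ gives $O(1/h)$ visits per measurement.

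**Phase 2: round and merge.** Put $\zeta=s_0/(H+1)$ and process the cubes from top to bottom. At a cube $B$ of side $s$, write the function of each stored or inherited record as $\langle u,x-x_B\rangle+o$ with $|u|=1$.

If $|o|>s$ or $B$ is a leaf, settle the record. This means adding its matrix to that of $B$ when $o\ge0$, and discarding it otherwise.

For every other record, round $(u,o)$ to a grid of size $O((s/\zeta)^3)$, changing the function by at most $\zeta$ on $B$. Merge records with equal functions by adding their matrices, and pass the results to the children.

A level has $O(s^{-3})$ cubes. Apart from reading the records of Phase 1, it takes time $O(\zeta^{-3})$. The total time is $O(N/h+h^{-3}H^4)$.

**Correctness of the labels.** Along a path from the root to a leaf $B$, each measurement is settled exactly once, and this defines $I_B$. Labels assigned in Phase 1 are exact.

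Suppose $i$ is included in Phase 2. The function of its final record is at least $-s_0$ on $B$, and differs there from $\ell_i$ by at most $s_0$. Hence $d_i\ge-O(s_0)-h/2\ge-h$ on $B$, provided $c_0$ is small. Exclusion is symmetric. This proves Proposition 2. ∎

**Proof of Theorem 3.** For every $B$ and every rotation $R$ with unit quaternion $q$, we have $S(R)\ge q^{\mathsf T}A_Bq$. So $S(\hat R)\ge\max_B\lambda_{\max}(A_B)$.

Let $B$ contain a global minimizer $R^\star$. Only measurements with $|d_i(R^\star)|\le h$ can be mislabeled at $R^\star$. By (2) and Lemma 1,
$$\lambda_{\max}(A_B)\ge S^\star-\sum_{|d_i(R^\star)|\le h}|p_i(R^\star)|\ge S^\star-76Wh^2 .$$
If $76Wh<\min_iw_i\sin\gamma_i$, Lemma 1 shows that the sum is empty.

For bearing instances, take $h=\sqrt{\Delta/(152N)}$ if $1/N\le\Delta\le1$, and $h=\sin\gamma/(77N)$ if $\Delta<1/N$. ∎

## C. Proofs of Proposition 4 and Corollary 5

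We first replace the outliers by densities on pencils, and discretize at the end. For a polynomial $\rho$ define
$$F_{P,\rho}(x)=\int_{-\delta}^{\varphi_P(x)}g_P(s,x)\rho(s)\,ds .$$
Suppose $\rho\ge0$ on $[-2\sqrt\delta,2\sqrt\delta]$. Since $g_P$ has the sign of $\varphi_P-s$,
$$\int_{-\delta}^{\delta}g_P(s,x)_+\,\rho(s)\,ds\le F_{P,\rho}(x)\qquad(|x|\le\sqrt\delta),\tag{A1}$$
with equality for $|x|\le\delta/2$. When $\varphi_P<-\delta$, the left side is zero and the oriented integral on the right is nonnegative.

For $|x|\le\sqrt\delta$ the inliers contribute $UF_{\rm in}(x)$ to $\bar S$, where
$$F_{\rm in}(x)=\frac{1+2\cos|x|-3\cos\gamma}{\sin\gamma}=F_{\rm in}(0)-\frac{|x|^2}{\sin\gamma}+O(|x|^4).$$

**Step 1: cancel the Taylor series.** Put $D=4r+7$. Let $\mathcal V$ be the set of unit vectors in the directions of the nonzero points of $\{-D,\dots,D\}^3$. It is invariant under signed permutations of the coordinates, so
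$$\sum_{v\in\mathcal V}v=0,\qquad \sum_{v\in\mathcal V}\langle v,x\rangle^2=|\mathcal V||x|^2/3 .$$
A homogeneous polynomial of degree $j\le D$ that vanishes on $\mathcal V$ vanishes on the whole grid, and is therefore zero. By duality, the powers $\langle v,x\rangle^j$ span the forms of degree $j$.

Fix a pencil $Q_v=(a_v,v)$ for each $v\in\mathcal V$. We seek polynomials $\rho_v$ of degree at most $D-2$ such that
$$F=F_{\rm in}+\delta\sum_kF_{P_k,1}+\sum_vF_{Q_v,\rho_v}$$
has no Taylor terms of degrees $1,\dots,D$ at $0$. Write $F^{[j]}$ for the term of degree $j$, and put
$$\mathcal JF=(\delta^{-1}F^{[1]},F^{[2]},\dots,F^{[D]}).$$

For $\rho=s^j$, split $F_{Q_v,\rho}$ as $\int_{-\delta}^0+\int_0^{\varphi}$. The image of the first part under $\mathcal J$ is $(\langle v,x\rangle,0,\dots,0)+O(\delta)$ if $j=0$, and $O(\delta)$ if $j\ge1$. The second part does not depend on $\delta$. By (3), it equals
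$$\frac{\langle v,x\rangle^{j+2}}{(j+1)(j+2)}+O(|x|^{j+3}).$$
Thus the linear map from the coefficients of the $\rho_v$ to $\mathcal J\sum_vF_{Q_v,\rho_v}$ has the form $\mathcal L+O(\delta)$, with $\mathcal L$ independent of $\delta$.

The map $\mathcal L$ is onto. The constant coefficients reach every pair of forms of degrees 1 and 2, by differences and sums over the pairs $\pm v$. For $j\ge1$, the coefficients of $s^j$ leave degrees below $j+2$ unchanged and reach every form of degree $j+2$.

Set all constant coefficients equal to $\kappa=6/(|\mathcal V|\sin\gamma)$. This cancels $F_{\rm in}$ in degrees 1 and 2. Continuing degree by degree gives a solution $\rho^\circ$ of $\mathcal L\rho^\circ=-\mathcal JF_{\rm in}$ that does not depend on $\delta$.

The pencils $P_k$ add $O(\delta K)$ to $\mathcal JF$. For small $\delta$, the map $\mathcal L+O(\delta)$ has a uniformly bounded right inverse. Hence $\mathcal JF=0$ has a solution $\rho=\rho^\circ+O(\delta(K+1))$. In particular,
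$$\kappa/2\le\rho_v\le2\kappa\quad\text{on }[-2\sqrt\delta,2\sqrt\delta].$$
The derivatives of $F$ of order $D+1$ are uniformly bounded, so
$$|F(x)-F(0)|=O(\delta^{(D+1)/2})=O(U^{-2})\qquad(|x|\le\sqrt\delta).\tag{A2}$$
Put $S_0=UF(0)$.

**Step 2: add the patterns.** On $[-\delta,\delta]$, give $Q_v$ the density $U\rho_v(s)$. Give $P_k$ the density
$$\mu_k(s)=\delta U\big(1+\delta\chi_k''(Ls)\big)=\delta U+\frac1L\,\frac{d^2}{ds^2}\chi_k(Ls),$$
which lies between $\delta U/2$ and $3\delta U/2$.

Write $g=g_{P_k}(\cdot,x)$ and $\varphi=\varphi_{P_k}(x)$. Integrate by parts twice, using $g(\varphi)=0$ and the support of $\chi_k$. For $|x|\le\sqrt\delta$ this gives
$$\int g_+\,\frac{d^2}{ds^2}\chi_k(Ls)\,ds=-g'(\varphi)\chi_k(L\varphi)+\int_{s\le\varphi}g''\,\chi_k(Ls)\,ds=\chi_k(L\varphi)+O(\sqrt\delta).$$
Together with (A1) and (A2), this proves claims 1 and 2 with densities in place of outliers.

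**Step 3: discretize.** Each density $\mu$ lies between $\mu_0$ and $4\mu_0$, where $\mu_0$ is $\kappa U/2$ or $\delta U/2$. Starting from the left, cut $[-\delta,\delta]$ into intervals of $\mu$-mass one, and discard the remainder. Place one measurement at the $\mu$-centroid of each interval.

There are $O(\mu_0\delta)$ intervals, each of length at most $1/\mu_0$. On an interval that does not contain $\varphi$, the function $g_+$ is smooth, and the centroid rule has error $O(\mu_0^{-2})$. At most two intervals contain $\varphi$, and each has error $O(1/\mu_0)$.

Discarding the remainder can only lower the score. It has no effect when $|x|\le\delta/4$, because the remainder lies in $[\delta/2,\delta]$, where $g\le0$.

The total error is $O(1/U+K\delta/L)$, which proves claims 1 and 2. The number of outliers is $O(\delta U+K\delta^2U)=O(\delta U)$.

**Step 4: distant rotations.** Let $R=\operatorname{Exp}(x)$ with $|x|\le\pi$. Compared with the identity, the inliers lose at least
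$$U\min(\|R-I\|_F^2,\bar c^2)=\Omega(U|x|^2)$$
in score. The outliers gain $O(\delta U|x|)$. For $|x|\ge\sqrt\delta$ the loss dominates, which proves claim 3. ∎

**Proof of Corollary 5.** Use the three pencils $Q_{e_j}$. Let each $\chi_k$ equal 1 at the integers and 0 at the half-integers of $[-\delta L/2,\delta L/2]$. The map $\Phi=(\varphi_{Q_{e_j}})_{j=1}^3$ has Jacobian $I+O(\delta)$ on $|x|\le\delta$.

In the coordinates $L\Phi(x)$, the ball $|x|\le\delta/4$ contains $\Omega((\delta L)^3)=\Omega(\delta^9N^3)$ unit cubes centered at integer points. We have $\Psi=3$ at each center and $\Psi\le2$ on each boundary. Since $E=o(1/L)$, the interior of each cube contains a local maximizer together with its component of $\{\bar S\ge S_0+2.5/L\}$. Choose $r$ with $9/(r+2)<\varepsilon$. ∎

## D. Proof of Theorem 6

### D.1. Upper bound

Cover $SO(3)$ by $O(h^{-3})$ balls of diameter at most $h$, and let $V$ consist of the constants. Fix a ball $\mathcal C$. Every undecided measurement has $|d_i|\le h$ throughout $\mathcal C$. Let $X$ be the sum of $hw_i(\sin\gamma+h)$ over these measurements.

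The constraint $\mathbb E\theta_i^2=1$ gives $\mathbb E|\theta_i|\le1$. By (2) and Lemma 1,
$$\mathbb E\sum_i\tfrac{1+\theta_i}2p_i\ \le\ \mathbb E\,S(R)+X/2\ \le\ S^\star+152Nh^2-X/2 .$$
If $\Delta\ge1/N$, take $h=\sqrt{\Delta/(152N)}$.

Otherwise take $h=\sin\gamma/(152N)$. If $X=0$, the middle expression is at most $S^\star$. If $X>0$, then $X/2\ge h\sin\gamma=152Nh^2$, so the last expression is at most $S^\star$. ∎

### D.2. Lower bound

Use the instance constructed in Section C with $K=0$ and $r+2=\lceil6/\varepsilon\rceil$. Then
$$\bar S(\operatorname{Exp}x)\ge\max\bar S-O(1/U)\qquad(|x|\le\delta/4).\tag{A3}$$
Consider a $\Delta$-certificate of dimension $m\le N^{\varepsilon/15}$. For large $N$ this implies $m\le\delta^{-1/2}$. For a large constant $C_2$, put
$$\nu=36m,\qquad \tau=C_2\sqrt{\nu(\Delta+1/U)/U}.$$
We show that there are at least $(\delta/(16\nu\tau))^3$ cells. This suffices, because
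$$\Big(\frac{\delta}{16\nu\tau}\Big)^3=\Omega\big(\delta^3m^{-9/2}\,\mathcal T\big)=\Omega\big(\delta^{21/4}\,\mathcal T\big),$$
which exceeds $N^{-\varepsilon}\mathcal T$ for large $N$.

We may assume $2\nu\tau\le\delta/8$, since otherwise the claimed number of cells is below one. By comparing volumes, it is enough to prove the following.

> A cell that contains $\operatorname{Exp}(\bar x)$, with $|\bar x|\le\delta/8$, lies in the image of the ball $|x-\bar x|\le2\nu\tau$.

Suppose a cell $\mathcal C$, with space $V$, violates this. We construct an admissible distribution with score greater than $S^\star+\Delta$.

**Equally spaced points.** Follow a path in $\mathcal C$ from $\bar x$ until it first reaches the boundary of that ball. The map $\Phi$ above has Jacobian $I+O(\delta)$, so one of its coordinates $\varphi=\varphi_{Q_{e_j}}$ changes by at least $\nu\tau$.

By the intermediate value theorem, the path contains points $x_0,\dots,x_\nu$ with
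$$\varphi_k:=\varphi(x_k)=\varphi_0+k\tau .$$
All of them satisfy $|x_k|\le\delta/4$. Identify a function with its vector of values at these points. Then $V$ becomes a subspace of $\mathbb R^{\nu+1}$ of dimension at most $m$.

**Many creases are far from $V$.** Let $\mathcal D:\mathbb R^{\nu+1}\to\mathbb R^{\nu-1}$ be the second difference operator, so $\|\mathcal D\|\le4$. Let $\Pi$ be the orthogonal projector onto $\mathcal DV$. Since $\operatorname{tr}\Pi\le m$, at most $8m$ indices have $\Pi_{kk}>1/8$.

Call the interval $(\varphi_k,\varphi_{k+1})$, for $1\le k\le\nu-2$, *good* if $\Pi_{kk}$ and $\Pi_{k+1,k+1}$ are both at most $1/8$. There are at least $\nu-2-16m\ge\nu/2$ good intervals.

For $s$ in a good interval, let $y=\mathcal D(|\varphi_l-s|)_l$. This vector is supported on $\{k,k+1\}$, and its entries sum to $2\tau$. Thus $|y|\ge\sqrt2\,\tau$ and $|\Pi y|^2\le|y|^2/4$. It follows that
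$$\operatorname{dist}\big((|\varphi_l-s|)_l,\ V\big)\ge\tfrac14\operatorname{dist}(y,\mathcal DV)\ge\tfrac{\sqrt6}{8}\tau>0.3\,\tau .$$
By (3), the vector $G=(|g_{Q_{e_j}}(s,x_l)|)_l$ differs from $(|\varphi_l-s|)_l$ by $O(\delta\nu^{3/2}\tau)=o(\tau)$ in norm. Hence $0\le G_l\le2\nu\tau$, and there is a unit vector $z\perp V$ with $\langle z,G\rangle\ge\tau/4$.

**An admissible distribution.** Choose $l$ uniformly from $\{0,\dots,\nu\}$ and set $R=\operatorname{Exp}(x_l)$. For each measurement $i$ of $Q_{e_j}$ whose position lies in a good interval, take its vector $z$ and set
$$\theta_i=\operatorname{sign}(p_i(R))\sqrt{1+z_l/(16\nu)} .$$
For all other measurements set $\theta_i=\operatorname{sign}(p_i(R))$, with $\operatorname{sign}0=1$.

The modified measurements change sign on $\mathcal C$, so their labels are not fixed. The moment constraints hold because $z\perp V$.

Using $\sqrt{1+u}\ge1+u/2-u^2/2$ for $|u|\le1$, we obtain
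$$\sum_lG_l\Big(\sqrt{1+\tfrac{z_l}{16\nu}}-1\Big)\ge\frac{\tau}{128\nu}-\frac{\tau}{256\nu}=\frac\tau{256\nu}.$$
So each modified measurement raises the normalized objective above $\mathbb E\,\bar S(R)$ by $\Omega(\tau/\nu^2)$.

The positions on the pencil are spaced $O(1/U)$ apart, and $U\tau\ge C_2$. The good intervals therefore contain $\Omega(U\nu\tau)$ measurements. The total gain is
$$\Omega(U\tau^2/\nu)=\Omega\big(C_2^2(\Delta+1/U)\big).$$
For large $C_2$, this and (A3) give $f_{\mathcal C,V}<f^\star-\Delta$, a contradiction. ∎

## E. Proof of Theorem 7

Assume $\varepsilon\le1$. Fix an integer $\ell$ with $(1+6/\ell)(3-\varepsilon)<3$.

**Reducing the width.** We use Schuler's branching [21] with $k=\lceil\sqrt n\rceil$. Given a clause with more than $k$ literals, either keep only its first $k$ literals, or set those $k$ literals to false. A branch takes at most $n^c$ steps of the first kind and $\sqrt n$ of the second. The formula is thus a disjunction of $2^{o(n)}$ formulas of width at most $k$. It suffices to treat each of them.

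**Encoding assignments by three integers.** Split the variables into groups $0,1,2$ of size at most $\lceil n/3\rceil$. Split each group into blocks of $b=\lceil2\log_2n\rceil$ variables, the last possibly shorter. Give the blocks distinct primes in $(2^b,2^{b+1})$.

A triple $(y_0,y_1,y_2)\in\mathbb Z^3$ *decodes* to an assignment: a block in group $j$ with prime $p$ reads the low-order bits of $y_j\bmod p$. Let $M=2^{n/3+o(n)}$ be the largest product of the primes of one group. By Chinese remaindering, every assignment is decoded from some triple in $[0,M)^3$.

For each clause $C$, choose an integer $0\le\lambda_C<2^{k(b+1)}=2^{o(n)}$ such that
$$\lambda_C\equiv j\pmod p\quad\text{for every block, of group $j$ and prime $p$, that meets }C .$$
Call an integer *good for $C$* if its residues modulo these primes decode to values that satisfy $C$.

**A curve of pencils.** Set
$$\delta=2^{-\lceil(\log_2M)/\ell\rceil},\qquad r=\ell+4,\qquad L=\delta^{-r},\qquad J=r+1 .$$
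Let $P(t)$ be the pencil with
$$a(t)=(-\sin t,\cos t,0),\qquad v(t)=(\cos t,\sin t,1)/\sqrt2 .$$
For $|x|\le\sqrt\delta$, put $\psi_x(\lambda)=L\varphi_{P(\delta\lambda)}(x)$.

Let $\Lambda_0,\dots,\Lambda_J$ be the Lagrange basis polynomials for the nodes $0,\dots,J$. The derivative of $\psi_x$ of order $J+1$ is $O(L\delta^{J+1})=O(\delta^2)$. For large $n$, the interpolation remainder therefore satisfies
$$\Big|\psi_x(\lambda_C)-\sum_j\Lambda_j(\lambda_C)\psi_x(j)\Big|\le\delta^22^{o(n)}\le\tfrac1{40}.\tag{A4}$$

The polynomial $\Lambda_j(\lambda)=(-1)^{J-j}\binom\lambda j\binom{\lambda-j-1}{J-j}$ takes integer values at integers, and $J!\,\Lambda_j$ has integer coefficients. All our primes exceed $J$. Consequently, for any integers $y_0,\dots,y_J$, the integer $y_C=\sum_i\Lambda_i(\lambda_C)y_i$ satisfies $y_C\equiv y_j\pmod p$ for every block, of group $j$ and prime $p$, that meets $C$. Hence
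$$y_C\text{ is good for }C\iff\text{the assignment decoded from }(y_0,y_1,y_2)\text{ satisfies }C.\tag{A5}$$

**The patterns.** Let $\xi=1/(20\max_C\sum_j|\Lambda_j(\lambda_C)|)$, so that $1/\xi=2^{o(n)}$. An *offset* is a vector $\omega$ with $\omega_0=\omega_1=\omega_2=0$ and $\omega_3,\dots,\omega_J\in\xi\mathbb Z\cap[0,1)$. There are $2^{o(n)}$ offsets. Put $\omega_C=\sum_j\Lambda_j(\lambda_C)\omega_j$.

For each offset, apply Proposition 4 to the following pencils and functions.

- For $0\le j\le J$, use $P(\delta j)$. Its function equals 1 within $\xi$ of $\omega_j+\mathbb Z$, and 0 at distance at least $2\xi$ from that set.
- For each clause $C$, use $P(\delta\lambda_C)$. Its function equals 1 within $1/8$ of $\omega_C+\{\text{integers good for }C\}$, and 0 at distance at least $1/4$ from that set.

Each function is a sum of disjoint piecewise cubic bumps. We keep only the bumps supported in $(-\delta L,\delta L)$. The number $K$ of functions and their second derivatives are at most $2^{o(n)}$, while $\delta=2^{-\Omega(n)}$. So the hypotheses of Proposition 4 hold, and $E=o(1/L)$.

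**Soundness.** Suppose $\Psi(x)>K-1$ for some offset and some $|x|\le\sqrt\delta$. Then every term of $\Psi$ is positive. In particular, there are integers $y_j$ with $|\psi_x(j)-\omega_j-y_j|<2\xi$. By (A4),
$$|\psi_x(\lambda_C)-\omega_C-y_C|\le\tfrac1{10}+\tfrac1{40}=\tfrac18.\tag{A6}$$
The term of $C$ is positive, so $\psi_x(\lambda_C)-\omega_C$ is also within $1/4$ of a good integer. That integer must be $y_C$. By (A5), the decoded assignment satisfies every clause.

**Completeness.** Let $(y_0,y_1,y_2)\in[0,M)^3$ decode to a satisfying assignment. Write $\varphi_t=\varphi_{P(t)}$ and consider
$$\Gamma(x)=\Big(\varphi_0,\ \frac{\varphi_\delta-\varphi_0}\delta,\ \frac{\varphi_{2\delta}-2\varphi_\delta+\varphi_0}{\delta^2}\Big)(x).$$
We have $\Gamma(0)=0$. Up to $O(\delta+|x|)$, the Jacobian of $\Gamma$ has rows $v(0),v'(0),v''(0)$, which are linearly independent. So $\Gamma$ has a Lipschitz inverse on a neighborhood of $0$, uniformly in $\delta$.

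The equations $\psi_x(j)=y_j$, for $j=0,1,2$, prescribe a value of $\Gamma$ of size $O(M/(L\delta^2))=O(\delta^2)$. They therefore have a solution with $|x|=O(\delta^2)$.

For $3\le j\le J$, choose an integer $y_j$ and an offset entry $\omega_j$ with $|\psi_x(j)-\omega_j-y_j|\le\xi$. Then (A6) holds again, and each $y_C$ is good by (A5). All values of $\psi_x$ are $O(\delta^2L)$, so the relevant bumps were kept. Thus $\Psi(x)=K$.

**Deciding the formula.** Proposition 4 now gives two cases.

- If the formula is satisfiable, some offset has $\max\bar S\ge S_0+(K-o(1))/L$.
- If it is unsatisfiable, every offset has $\max\bar S\le S_0+(K-1+o(1))/L$.

Since $1/N=o(1/L)$, the scores of $(1/N)$-optimal rotations distinguish these cases. The instances have size
$$N=\Theta(\delta^{-\ell-6})=2^{(1+6/\ell)n/3+o(n)} .$$

Each instance and its number $S_0$ can be computed to any precision $N^{-O(1)}$ in time $N^{1+o(1)}$. Step 1 of Section C is a well-conditioned linear system of constant size, whose entries come from Taylor coefficients of explicit analytic functions. The densities have explicit piecewise polynomial mass and first-moment functions, so bisection finds the intervals and their centroids. Rounding to precision $N^{-10}$ is absorbed in the $o(1/L)$ errors.

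Finally, repeat each measurement $t=\lceil N^{(1-\beta)/(1+\beta)}\rceil$ times. The new size is $N'=tN=\Theta(N^{2/(1+\beta)})$, which is $O(N^2)$. The cost is multiplied by $t$, and $(N')^{-\beta}\le t/N$. So an $(N')^{-\beta}$-optimal rotation for the new instance is $(1/N)$-optimal for the old one. The assumed algorithm finds it in time
$$O\big((N')^{3(1+\beta)/2-\varepsilon}\big)=O(N^{3-\varepsilon}).$$
Over all formulas and offsets, the time is $2^{o(n)}N^{3-\varepsilon}=O(2^{(1-\varepsilon')n})$ by the choice of $\ell$. The constant $\varepsilon'$ does not depend on $c$.

For the second assertion, a proof of unsatisfiability lists a rotation and its optimality proof for each instance. The checker builds the instances, runs the verifier, and confirms that every listed rotation has $\bar S<S_0+(K-\frac12)/L$. ∎

## References

[1] B. K. P. Horn. Closed-form solution of absolute orientation using unit quaternions. *J. Opt. Soc. Amer. A*, 1987.

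[2] H. Yang and L. Carlone. A quaternion-based certifiably optimal solution to the Wahba problem with outliers. *ICCV*, 2019.

[3] H. Yang, J. Shi, and L. Carlone. TEASER: Fast and certifiable point cloud registration. arXiv:2001.07715.

[4] H. Yang and L. Carlone. Certifiably optimal outlier-robust geometric perception: Semidefinite relaxations and scalable global optimization. arXiv:2109.03349.

[5] C. Holmes, A. Goudar, and T. D. Barfoot. Following a unique path: A fast certifier applied to outlier-robust pose registration. arXiv:2609.03222.

[6] L. Peng, M. Fazlyab, and R. Vidal. Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search. arXiv:2207.08350.

[7] L. Carlone. Estimation contracts for outlier-robust geometric perception. arXiv:2208.10521.

[8] O. Enqvist, E. Ask, F. Kahl, and K. Åström. Robust fitting for multiple view geometry. *ECCV*, 2012.

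[9] E. Ask, O. Enqvist, and F. Kahl. Optimal geometric fitting under the truncated $L_2$-norm. *CVPR*, 2013.

[10] P. K. Agarwal, B. Aronov, E. Ezra, and J. Zahl. An efficient algorithm for generalized polynomial partitioning and its applications. arXiv:1812.10269.

[11] R. Hartley and F. Kahl. Global optimization through rotation space search. *Intl. J. of Computer Vision*, 2009.

[12] N. Dym and S. Z. Kovalsky. Linearly converging quasi branch and bound algorithms for global rigid registration. *ICCV*, 2019.

[13] G. D. da Fonseca and D. M. Mount. Approximate range searching: The absolute model. *Computational Geometry*, 2010.

[14] D. Aiger, H. Kaplan, E. Kokiopoulou, M. Sharir, and B. Zeisl. General techniques for approximate incidences and their application to the camera posing problem. *SoCG*, 2019.

[15] T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: Easy or hard? *ECCV*, 2018.

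[16] P. Antonante, V. Tzoumas, H. Yang, and L. Carlone. Outlier-robust estimation: Hardness, minimally tuned algorithms, and applications. *IEEE Trans. Robotics*, 2022.

[17] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061.

[18] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.

[19] R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.

[20] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 2020.

[21] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms*, 2005.

[22] Unpredictability in fine-grained complexity: The linear and quasilinear witness hypotheses. arXiv:2612.19657.
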